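# Contextual Bandits with Unknown Inhomogeneous Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gur, Momeni and Wager showed that a two-armed contextual bandit can adapt to an unknown Hölder exponent, up to a poly-logarithmic factor, when payoffs are self-similar. We extend adaptation to anisotropic Nikolskii–Besov classes of order at most one. These classes measure smoothness in $L_p$, so payoffs may have spikes and jumps. The minimax regret has two regimes. The dense regime extends the Hölder rate. The sparse regime is caused by bandit feedback, and in it a stronger margin condition no longer helps. When at least two covariates are relevant, a single policy attains both rates up to a constant factor. It uses no self-similarity and knows neither the smoothness, nor $p$, nor the margin exponent, nor the relevant covariates. On the boundary between the regimes a logarithmic factor is unavoidable, and we determine its power in all but one case. The policy is based on a model selection theorem that tests candidate learners on random parts of the covariate space.

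## 1 Introduction

In a contextual multi-armed bandit (MAB) problem, a decision maker sees a covariate, selects an action, and observes the reward of that action only. Suppose the payoffs are $\beta$-Hölder on $[0,1]^d$, with $\beta\le1$, and satisfy a margin condition with exponent $\alpha\le1/\beta$. The minimax regret is then of order
$$T^{\,1-\frac{\beta(1+\alpha)}{2\beta+d}}\tag{1.1}$$
(Rigollet and Zeevi 2010, Perchet and Rigollet 2013). The policies in those papers are tuned with $\beta$. Gur, Momeni and Wager (2022, Theorem 5.2) dispense with this knowledge for self-similar payoffs. Their bound exceeds (1.1) by a factor of at least $(\log T)^3$.

A Hölder exponent describes a function at its roughest point. Consider a promotion whose effect varies gently over most customers, jumps at an eligibility threshold, and is reversed in a few small segments. This payoff has no positive Hölder exponent, although it is regular on average. It also poses a particular exploration problem: the small segments lie in regions where one action appears clearly better, so searching for them is expensive. We ask what regret is achievable for such payoffs, and whether it can be achieved without knowing their regularity.

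### 1.1 Main Contributions

*(1) Modeling.* We measure the smoothness of the payoff difference in $L_p$, $1\le p\le\infty$, with a separate exponent $s_i\le1$ for each relevant covariate. This includes Hölder, Sobolev and bounded-variation payoffs.

*(2) Minimax complexity.* We prove lower bounds in a dense, a sparse and a critical regime (Theorem 3.1). In the sparse regime the regret is polynomially larger than it is with full feedback.

*(3) Adaptivity and policy design.* One policy matches these bounds up to constants (Theorem 4.1 and Corollary 4.2). For $p<\infty$ it improves on Hölder-based guarantees by a power of $T$, or applies where they give nothing. For $p=\infty$, $\beta\le1$ and $d\ge2$, it removes self-similarity from the theorem of Gur et al. It also removes their logarithmic factor, unless $d=2$ and $\alpha\beta=1$. The main tool is an oracle inequality that assumes no smoothness at all (Theorem 4.3).

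We do not treat smoothness above one, or a single relevant covariate with smoothness above $1/2$.

### 1.2 Related Literature

**Adaptation in Non-parametric Bandits.** Qian and Yang (2016), Gur et al. (2022), Cai, Cai and Li (2024), and Ma and Cai (2025) adapt to Hölder smoothness under self-similarity. Hu, Kallus and Mao (2022) treat known smoothness above one. Li, Chen and Hong (2020) study the selection of relevant covariates. For continuum-armed bandits, adaptation has a polynomial cost (Locatelli and Carpentier 2018, Hadiji 2019). Gur et al. also prove an impossibility theorem. Their examples are one-dimensional and demand regret $o(\sqrt T)$ on the smoother class, so they do not conflict with our results.

**Inhomogeneous Smoothness.** Dense and sparse regimes are classical in estimation (Donoho et al. 1996, Kerkyacharian, Lepski and Picard 2001). The sparse regime found here has a different cause, the cost of exploration. Singh (2021) studies Besov smoothness in the action of a non-contextual bandit, where rates follow from embedding into a Hölder class. For smoothness in the covariate, that embedding loses a power of $T$.

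**Model Selection and Sequential Testing.** General model selection in bandits loses polynomial factors (Agarwal et al. 2017, Marinov and Zimmert 2021). We avoid this loss by exploiting locality. We borrow the following ideas:

- Estimating the benefit of a richer model can be cheaper than learning it (Foster, Krishnamurthy and Luo 2019).
- Exploration can be limited by its loss against a baseline (Wu et al. 2016).
- Arms can be eliminated on successively finer bins (Perchet and Rigollet 2013).
- Sequential tests can save a logarithm in sparse recovery (Malloy and Nowak 2014).

## 2 Problem Formulation

**Reward and Feedback Structure.** The triples $(X_t,Y_{1,t},Y_{2,t})\in[0,1]^d\times[0,1]^2$ are i.i.d. Let $P$ be the law of $X_t$, let $f_k(x)=\mathbb E[Y_{k,t}\mid X_t=x]$, and put $g=f_1-f_2$.

**Admissible Policies.** The action $\pi_t\in\{1,2\}$ may depend on $X_t$, on past observations and on independent randomness. Only $Y_{\pi_t,t}$ is revealed.

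**Performance.** The regret on an instance $\mathsf P$ is
$$\mathcal R^\pi(\mathsf P;T)=\mathbb E\sum_{t=1}^T\Big[\max_kf_k(X_t)-f_{\pi_t}(X_t)\Big].$$

### 2.1 Model Assumptions

**Assumption 1 (Smoothness).** The function $g$ depends only on the coordinates in a non-empty set $S\subseteq\{1,\dots,d\}$. For some $p\in[1,\infty]$, $s_i\in(0,1]$ and $L>0$,
$$\|g(\cdot+ue_i)-g\|_p\le Lu^{s_i}\qquad(i\in S,\ 0<u<1).$$
The norm is taken with Lebesgue measure on $\{x\in[0,1]^d:x_i\le1-u\}$.

**Assumption 2 (Covariate distribution).** $P$ has a density on $[0,1]^d$ with values in $[\underline\rho,\bar\rho]\subset(0,\infty)$.

**Assumption 3 (Margin condition).** For some $\alpha\ge0$ and $C_0\ge1$, one has $P\{0<|g|\le\delta\}\le C_0\delta^\alpha$ for all $\delta>0$.

Let $\mathcal P$ be the class of instances that satisfy these assumptions with given parameters. The symbols $\lesssim$ and $\asymp$ hide constants that depend on these parameters, but not on $d$.

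### 2.2 Three Regimes

Put $\bar s=\max_{i\in S}s_i$ and $\nu=(\sum_{i\in S}1/s_i)^{-1}$. Define
$$\zeta=1-\frac{(1+\alpha)\nu}{1+2\nu+\alpha/p},\qquad\chi=\frac1{1+\nu p},\qquad\kappa_-=\alpha-1,\qquad\kappa_+=\frac{1-1/p}{\nu}.$$
Clearing denominators shows that $\zeta-\chi$ has the sign of $\kappa_+-\kappa_-$. The rate we establish is
$$\Phi_T=\begin{cases}
T^\zeta&\text{if }\kappa_-<\kappa_+\quad\text{(dense)},\\
T^\chi&\text{if }\kappa_->\kappa_+\quad\text{(sparse)},\\
T^\chi\log T&\text{if }\kappa_-=\kappa_+,\ p>1\quad\text{(critical)},\\
T^\chi(\log T)^{1-\chi}&\text{if }\kappa_-=\kappa_+,\ p=1\quad\text{(critical)}.
\end{cases}$$

## 3 Minimax Complexity with Inhomogeneous Payoffs

The following bound applies even to policies that know all the parameters. Its condition $\alpha(\bar s-1/p)<1$ is the $L_p$ analogue of the usual restriction on $\alpha\beta$.

**Theorem 3.1 (Lower bound).** *Suppose that $\alpha(\bar s-1/p)<1$ and $\max\{\zeta,\chi\}>1/2$. Let $L$ and $C_0$ be large enough in terms of $(s_i)$, $p$ and $\alpha$. Then, for large $T$,*
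$$\inf_\pi\sup_{\mathsf P\in\mathcal P}\mathcal R^\pi(\mathsf P;T)\gtrsim\Phi_T,$$
*with one exception: in the critical regime with $p>1$ and $\bar s=1$, the bound is $T^\chi$.*

### 3.1 Key Ideas in the Proof of Theorem 3.1

Let action 1 be worse by $\delta$ on a region of volume $\delta^\alpha$. Divide the region into cells of volume $1/M$, and reverse the ranking in a few unknown cells. Inspecting a cell takes about $\delta^{-2}$ pulls, so inspecting all of them costs $M\delta^{\alpha-1}$. We choose the number of reversed cells so that ignoring them costs the same amount. Assumption 1 then limits $M$.

The hardest $\delta$ is the smallest detectable gap in the dense regime, and a constant in the sparse regime. In the critical regime all scales are equally hard, and about $\log T$ of them can be superposed.

## 4 Adaptivity to Smoothness

### 4.1 Smoothness-Adaptive Performance

The *Spatial Trials* (ST) policy is described in §4.2 and §4.3. Its only input is $d$.

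**Theorem 4.1 (Adaptation to inhomogeneous smoothness).** *For every class $\mathcal P$ with $\nu\le1/2$ and every $T\ge2$,*
$$\sup_{\mathsf P\in\mathcal P}\mathcal R^{\rm ST}(\mathsf P;T)\le C\,\Phi_T+C'\sqrt T(\log T)^{d+12}.$$
*The constants depend only on the parameters of $\mathcal P$, and $C$ does not depend on $d$.*

If $|S|\ge2$, then $2\nu\le\bar s\le1$. Moreover, $\zeta>1/2$ is equivalent to $\alpha(2\nu-1/p)<1$. The two theorems therefore give the following.

**Corollary 4.2 (Rate optimality).** *On every class with $|S|\ge2$ and $\alpha(\bar s-1/p)<1$, the ST policy has regret $O(\Phi_T)$. For large enough $L$ and $C_0$, this is the minimax regret up to a constant factor, or up to $\log T$ in the exceptional case of Theorem 3.1.*

**Example 1 (Isotropic smoothness).** Let $d\ge2$, let $s_i=s$ for all $i\le d$, and suppose $\alpha(s-1/p)\le1$. Then $T^\zeta$ is the rate (1.1) with $\beta=sp/(p+\alpha)$.

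- For $p=\infty$, Theorem 4.1 gives the Hölder rate with no logarithm, unless $d=2$ and $\alpha s=1$.
- For $d/s<p<\infty$, the class is only Hölder of order $s-d/p$, which is less than $sp/(p+\alpha)$. A Hölder-based guarantee is thus worse by a power of $T$.
- For $p\le d/s$, the class lies in no Hölder ball.

**Example 2 (Bounded variation).** Let $d\ge2$ and $p=s_1=\dots=s_d=1$. Every $\alpha$ is allowed, and the minimax regret is of order
$$T^{1-\frac{1+\alpha}{2+d(1+\alpha)}}\ \ (\alpha<1),\qquad T^{\frac d{d+1}}(\log T)^{\frac1{d+1}}\ \ (\alpha=1),\qquad T^{\frac d{d+1}}\ \ (\alpha>1).$$

**Remark 1.** In the setting of Corollary 4.2, suppose both rewards are observed. Then a histogram refitted at doubling times has regret $O(T^\zeta)$ in every regime. This follows from (A.5) and (A.7) below, with the dense choice of depth and threshold. The sparse rate is therefore a cost of bandit feedback.

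### 4.2 The ST Policy

To *query* a round is to select an action by a fair coin. The policy records $Z_t=2Y_{1,t}-1$ if it selects action 1, and $Z_t=1-2Y_{2,t}$ otherwise. Then $|Z_t|\le1$ and $\mathbb E[Z_t\mid X_t]=g(X_t)$. The regret of a queried round is at most $|g(X_t)|$.

A *rule* is a map $\sigma:[0,1]^d\to\{\pm1\}$, where $+1$ stands for action 1. Its regret per round is $\mathcal E(\sigma)=\int(\sigma g)_-\,dP$.

A *Poisson phase of length $n$* is defined as follows. The policy simulates a unit-rate Poisson process on $[0,n]$ and assigns its points, in order, as time stamps to the next rounds. The data that fall in disjoint parts of the covariate space are then independent.

**Definition (Local learner).** A local learner $\theta$ with horizon $n$ has a partition of $[0,1]^d$ into at most $n$ *root cells*. It requests queries during a Poisson phase of length $n$ and then outputs a rule $\sigma_\theta$. Its requests and its output in a root cell depend only on the time stamps, covariates and requested values $Z_t$ in that cell. Its cost, risk and loss are
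$$c_\theta=\mathbb E\sum_{t\text{ requested}}|g(X_t)|,\qquad r_\theta=\mathbb E\,\mathcal E(\sigma_\theta),\qquad\Lambda_\theta=c_\theta+nr_\theta.$$

The policy works in epochs indexed by $n=2^\ell$, $\ell=1,2,\dots$. Epoch $n$ uses a family $\Theta_n$ of $H_n$ local learners and the threshold $B=\ell^6\sqrt n$. The policy keeps an *incumbent* rule $\sigma$, initially $+1$. It queries a round if anyone requests it, and follows $\sigma$ otherwise.

**Algorithm 1: epoch $n$ of Spatial Trials.**

1. **Sampling.** A *candidate* is a pair $(\theta,\phi)$ with $\theta\in\Theta_n$ and $\phi\in\{2^{-i}/H_n:0\le i\le\ell\}$. Its *budget* is $R=B/\phi$. Each candidate samples each root cell of $\theta$ independently with probability $\phi$.
2. **Trial.** In one Poisson phase of length $n$, every candidate runs its learner on its sampled cells. Its *meter* is the running sum of $\sigma(X_t)Z_t$ over its own requests. A candidate is dropped as soon as its meter reaches $B$.
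3. **Evaluation.** For $n$ rounds, each remaining candidate requests the rounds in its sampled cells at which its output differs from $\sigma$. Meters restart from zero, and the same dropping rule applies. Let $W$ be the final value of the meter.
4. **Deployment.** Select a remaining candidate that minimizes $W/\phi+R$. Run its learner afresh on the whole space, in a Poisson phase of length $n$. The output becomes the incumbent. If no candidate remains, skip this step.

The trial thins space rather than time. A learner therefore sees, in each sampled cell, as much data as it would in a full run. For this reason the number of candidates does not multiply the leading term below.

**Theorem 4.3 (Selection among local learners).** *Suppose that for all $n\ge n_0$, one has $H_n\le n$ and all root cells have $P$-measure at most $\ell^4/\sqrt n$. Then, for every $g$ and an absolute constant $C$,*
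$$\mathcal R^{\rm ST}(\mathsf P;T)\le Cn_0+C\sum_{n_0\le n=2^\ell\le2T}\Big(\min_{\theta\in\Theta_n}\Lambda_\theta+H_n\ell^7\sqrt n\Big).$$

### 4.3 The Local Learners

**Grids.** Take $a\in\{0,1/\ell,\dots,1\}^d$ with $1-d/\ell\le\sum_ia_i\le1$. For $0\le m\le\ell$, the grid $\mathcal G_m$ of *depth* $m$ divides coordinate $i$ into $2^{\lfloor a_im\rfloor}$ equal intervals. These grids are nested, and $\mathcal G_m$ has between $2^{m-2d}$ and $2^m$ cells.

**Elimination.** A learner keeps an *active set*, initially the whole cube. An *$(m,\delta,\lambda)$-step* requests all arrivals in the active set for a time $K\lambda2^m/\delta^2$, where $K$ is a parameter. In each active cell of $\mathcal G_m$, let $\hat Z$ be the mean of the new observations, or $0$ if there are none. If $|\hat Z|\ge\delta$, the cell gets the label $\operatorname{sign}\hat Z$ and leaves the active set.

**Parameters.** Put $\delta_j=2^{-j}$, $I=\lceil2\log_2\ell\rceil$ and $m_*=\lfloor\log_2(\sqrt n/\ell)\rfloor$. A learner is specified by $a$ and by
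$$J,m,K\in\{1,\dots,\ell\},\qquad\kappa\in\{0,1/\ell,\dots,\ell\},\qquad J'\in\{-1,\ J-\lceil5\log_2\ell\rceil\},$$
subject to $m\ge m_*\ge I$, $J'\ge-1$ and
$$4K\,2^m4^J\le n.\tag{4.1}$$
For $0\le j\le J$, set
$$m_j=\max\{m_*,\ m-\lfloor\kappa(J-j)\rfloor\},\qquad\lambda_j=(J-j+1)^2.$$

**Algorithm 2: a local learner.** The first two passes are omitted if $J'=-1$.

1. **Screening.** For $j=0,\dots,J'$, perform an $(m_j-I,\delta_j,\ell^2)$-step.
2. **Rechecking.** This pass lasts for a time $K\ell^22^{m_{J'}}4^{J'}$, and all its tests run simultaneously. Suppose a cell $Q^+$ got label $\tau$ at level $j$. For each $0\le i<I$, test each cell $Q\subseteq Q^+$ of $\mathcal G_{m_j-i}$ as follows. Request the arrivals in $Q$ until the sum of $\tau Z_t-\delta_j/2$ over them reaches $4(i+1)/\delta_j$. If this has not happened when the pass ends, *reopen* $Q$: erase its label and make it active.
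3. **Refinement.** For $j=J'+1,\dots,J$, perform an $(m_j,\delta_j,\lambda_j)$-step. Output the labels, with $+1$ on whatever remains active.

Screening has high confidence, so it must use cells that are too coarse by a logarithmic factor. Rechecking recovers the lost resolution. It is cheap because a correct label is confirmed quickly.

Let $\Theta_n$ consist of these learners, together with the trivial learner that requests nothing and outputs $+1$.

**Proposition 4.4 (A good learner exists).** *Suppose $\nu\le1/2$. There is $n_0$, depending only on $\mathcal P$, such that the hypotheses of Theorem 4.3 hold and*
$$\min_{\theta\in\Theta_n}\Lambda_\theta\lesssim\Phi_n+\ell^2\sqrt n\qquad(n\ge n_0,\ \mathsf P\in\mathcal P).$$

## 5 Concluding Remarks

**Summary and Implications.** With two or more relevant covariates, unknown smoothness of order at most one costs only a constant factor, even when it is anisotropic and holds only on average. Inhomogeneity does change the regret itself. Once $\alpha>1+\kappa_+$, the main expense is the search for small regions in which an apparently inferior action is best.

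**Avenues for Future Research.** Smoothness above one, $p<1$, $\nu>1/2$ and more than two actions are not covered. The exact logarithmic factors are also undetermined when $\max\{\zeta,\chi\}=1/2$ and in the exceptional case of Theorem 3.1. Finally, the additive term in Theorem 4.1 is large at practical horizons, and a smaller family of learners would be valuable.

## Appendix A: Proofs of Main Results

### A.1 Proof of Theorem 3.1

We use uniform covariates and Bernoulli rewards with $f_2=1/2$ and $f_1=1/2+g$. We work in the coordinates of $S$.

**Step 1 (Profiles).** If $\alpha<1$, put $b=s'=1$. Otherwise choose $b$ with $(\bar s-1/p)_+<b<1/\alpha$. Then choose $s'\in[\bar s,1]$ with $s'<b+1/p$, taking $s'>\bar s$ if $\bar s<1$. In both cases $b\le1$ and $b\alpha<1$. With $z=\|x\|_\infty$, define
$$\psi_0(x)=\min\{1,2(1-z)_+\}^b,\qquad\psi_1(x)=1+\operatorname{sign}(1-2z)\min\{1,|1-2z|\}^b.$$
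Both functions vanish for $z\ge1$. We have $\psi_0=1$ on the *plateau* $\{z\le1/2\}$, and $\psi_1\ge3/2$ on the *core* $\{z\le1/4\}$. Both satisfy
$$\|\psi(\cdot+ue_i)-\psi\|_p\lesssim\min\{1,u\}^{s'}.$$
For $b\ge s'$, this follows from $b$-Hölder continuity. For $b<s'$ and $u\le1$, let $\Delta(x)$ be the distance from $x$ to $\{z=1/2\}\cup\{z=1\}$. The increment at $x$ is $\lesssim u^b$ if $\Delta\le2u$, and $\lesssim u\Delta^{b-1}$ otherwise. In either case it is $\lesssim u^{s'}\Delta^{b-s'}$. The function $\Delta^{b-s'}$ is locally in $L_p$ because $(s'-b)p<1$.

A *box of volume $V$* is a rectangle with sides $V^{\nu/s_i}$. Place rescaled copies of a profile, multiplied by $\delta$, on disjoint boxes of volume $1/M$ and total volume $\mu$. Each increment of their sum $h$ involves at most two boxes. Hence
$$\|h(\cdot+ue_i)-h\|_p\lesssim w\,u^{s_i}\min\{y^{-s_i},y^{s'-s_i}\}\le w\,u^{s_i},\qquad w=\delta\mu^{1/p}M^\nu,\quad y=uM^{\nu/s_i}.\tag{A.1}$$

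**Step 2 (Constructing problem instances).** Let $\delta_j=2^{-j}$. Choose a set $\mathcal L$ of levels and a number $R$ as follows, where $c>0$ is small.

| Case | $\mathcal L$ | $R$ |
|---|---|---|
| dense | one $j$ with $\delta_j\asymp T^{-\nu/(1+2\nu+\alpha/p)}$ | $T\delta_j^{1+\alpha}$ |
| sparse or exceptional | $\{2\}$ | $T^\chi$ |
| critical, $p>1$, $\bar s<1$ | $2\le j\le c\log T$ | $T^\chi$ |
| critical, $p=1$ | $2\le j\le c\log T$ | $(T/\log T)^\chi$ |

The claimed bound is of order $|\mathcal L|R$. In every case $T\delta_j^{1+\alpha}\ge R$ for $j\in\mathcal L$, and $R^2/T\to\infty$. Put
$$M_j=R\delta_j^{1-\alpha},\qquad G_j=\lceil T\delta_j^2/M_j\rceil\asymp T\delta_j^{1+\alpha}/R.$$

Take disjoint boxes $B_j$, $j\in\mathcal L$, of volume $c'\delta_j^\alpha$. They fit in the cube for small $c'$: when there are several levels, $\alpha\ge1$ and the sides decrease geometrically. In the plateau of $B_j$, place $N_j\asymp\delta_j^\alpha M_j$ disjoint boxes of volume $1/M_j$, arranged in groups of $G_j$. This is possible since $\delta_j^\alpha M_j/G_j\gtrsim R^2/T$.

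Independently for each group, mark no box with probability $1/2$, and otherwise mark one box chosen uniformly. With $\psi^Q$ denoting the profile rescaled to $Q$, let
$$g=\sum_{j\in\mathcal L}\delta_j\Big(-\psi_0^{B_j}+\sum_{Q\subset B_j\text{ marked}}\psi_1^Q\Big).$$
Then $|g|\le1/4$.

**Step 3 (Verifying the assumptions).** For the margin condition,
$$P\{0<|g|\le t\}\lesssim\sum_{j\in\mathcal L}\delta_j^\alpha\min\{1,t/\delta_j\}^{1/b}\lesssim t^\alpha.$$
Here we used $1/b>\alpha$, and that $\alpha>0$ when there are several levels.

For smoothness we apply (A.1). The term $\delta_j\psi_0^{B_j}$ has $w\lesssim\delta_j^{1-\alpha(\nu-1/p)}$, which is summable because $\nu\le\bar s$. The marked boxes of level $j$ have total volume $\lesssim R/(T\delta_j)$, so their term has
$$w_j\lesssim(R/T)^{1/p}R^\nu\,\delta_j^{\nu(\kappa_+-\kappa_-)}.$$
In the first two rows of the table, $w_j\lesssim1$. In the last row $w_j\lesssim1/\log T$, so $\sum_jw_j\lesssim1$. In the third row $w_j\lesssim1$, the $M_j$ grow geometrically because $\alpha>1$, and $s'>s_i$. The minima in (A.1) therefore have a bounded sum over $j$. In all cases, every instance lies in $\mathcal P$ once $L$ and $C_0$ are large enough.

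**Step 4 (Regret in one group).** Fix a group at level $j$, condition on the marks in all other groups, and drop the index $j$. Let $\mathbb P_0$ be the law of the observations when the group is unmarked, and $\mathbb P_Q$ the law when $Q$ is marked. Let $n_Q$ be the expected number of pulls of action 1 in $Q$ under $\mathbb P_0$. Let $\varrho_Q$ be the regret incurred in $Q$ under $\mathbb P_Q$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_Q)\le C\delta^2n_Q$.

For any two laws and any event $A$, one has $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ (Tsybakov 2009, Lemma 2.6). Apply this to $\{\pi_t=1\}$, conditionally on $X_t$ lying in the core of $Q$. That event is independent of the past. On the core, $g=-\delta$ under $\mathbb P_0$ and $g\ge\delta/2$ under $\mathbb P_Q$. Summing over $t$ gives
$$\delta n_Q+\varrho_Q\gtrsim\frac{T\delta}Me^{-C\delta^2n_Q}.$$
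The Bayes regret incurred in the group is therefore at least
$$\frac12\sum_Q\delta n_Q+\frac1{2G}\sum_Q\varrho_Q\ \ge\ \frac1{4G}\sum_Q\big[G\delta n_Q+(\delta n_Q+\varrho_Q)\big]\ \gtrsim\ \min\Big\{\frac G\delta,\frac{T\delta}M\Big\}\asymp\frac G\delta.$$
The second inequality follows by separating the cases $n_Q\ge\delta^{-2}$ and $n_Q<\delta^{-2}$.

Level $j$ has $N_j/G_j$ groups, so it contributes $\gtrsim N_j/\delta_j\asymp R$. Summing over $\mathcal L$ proves the theorem. ∎

### A.2 Proof of Theorem 4.3

**Step 1 (Preliminaries).** We may assume that $n_0$ is a power of two and exceeds a large absolute constant. Fix an epoch $n\ge n_0$ and condition on its past. Write $r=\mathcal E(\sigma)$, $v=\ell^4\sqrt n$ and $\eta=1/100$. Call an event *negligible* if its probability is at most $Ce^{-c\ell^2}$. A union of $n^{O(1)}$ negligible events is negligible.

Suppose $U_Q$ are at most $n$ independent variables with $0\le U_Q\le v+N_Q$, where $N_Q$ is Poisson with mean at most $v$. Then $U=\sum_QU_Q$ satisfies
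$$|U-\mathbb EU|\le\eta(\mathbb EU+B)\tag{A.2}$$
outside a negligible event. To see this, truncate each $U_Q$ at $3v$. This changes $U$ with probability at most $ne^{-v/3}$, and changes its mean by $o(1)$. The truncated sum has variance at most $3v\,\mathbb EU$. Bernstein's inequality gives (A.2), since $B/v=\ell^2$.

**Step 2 (Desirable event).** Define $Z_t$ for every round, queried or not, by tossing the coin in any case. For each candidate $(\theta,\phi)$, consider the run it would make if it were never dropped. This run agrees with the actual one for as long as the candidate remains. Let $V$ be the union of its sampled cells, and define
$$F_1=\sum_{\text{its trial requests}}|g(X_t)|,\qquad F_2=\sum_{\text{trial rounds in }V}(\sigma g)_-(X_t),$$
$$F_3=n\int_V(\sigma_\theta g)_-\,dP,\qquad F_4=n\int_V(\sigma g)_-\,dP.$$
By locality and Poisson sampling, each is a sum of independent contributions of root cells, to which (A.2) applies. The means are $\phi c_\theta$, $\phi nr$, $\phi nr_\theta$ and $\phi nr$.

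The trial has at most $2n$ rounds outside a negligible event. By the maximal Azuma–Hoeffding inequality, the following also hold outside a negligible event.

- At all times, the trial meter is within $\eta B$ of the sum of $(\sigma g)(X_t)$ over the requests made so far. That sum never exceeds $F_1$, and its final value is at least $F_1-2F_2$.
- For all $k\le n$, the evaluation meter after $k$ rounds is within $\eta B$ of
$$k\int_{V\cap\{\sigma_\theta\ne\sigma\}}\sigma g\,dP=\frac kn(F_3-F_4).$$

With probability at least $1-1/n$, all these statements hold for all candidates. Step 3 works on this event.

**Step 3 (The selected candidate).** Let $\theta^*$ minimize $\Lambda_\theta$, and let $R^*$ be the smallest budget that is at least $2\Lambda_{\theta^*}$. It exists because $\Lambda_{\theta^*}\le2n$, and it satisfies
$$R^*\le4\Lambda_{\theta^*}+H_nB.$$
For this candidate, $F_1$ and $F_3$ have means at most $B/2$. Both of its meters stay below $(1+\eta)B/2+2\eta B<B$, so it is not dropped.

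Any remaining candidate has $F_1-2F_2-\eta B<B$. By (A.2), this gives
$$c_\theta\le2R+3nr.\tag{A.3}$$
It also satisfies
$$|W/\phi-n(r_\theta-r)|\le\eta n(r_\theta+r)+3\eta R.$$
Let $\hat\theta$ and $\hat R$ be the selected learner and budget. Comparing them with $\theta^*$ and $R^*$, we obtain
$$(1-\eta)nr_{\hat\theta}+(1-3\eta)\hat R\le2\eta nr+(1+\eta)nr_{\theta^*}+(1+3\eta)R^*.$$
Since $nr_{\theta^*}\le R^*/2$, it follows that
$$nr_{\hat\theta}+\hat R\le nr/40+2R^*.\tag{A.4}$$

**Step 4 (Regret in one epoch).** Unqueried rounds contribute at most $3nr$ in expectation.

Consider one candidate in the trial or in the evaluation. Its meter never exceeds $B+1$, and each request is made before $Z_t$ is seen. So the expected sum of $\sigma g$ over its actual requests is at most $B+1$. We have $|g|=\sigma g+2(\sigma g)_-$, and the requests lie in $V$. The expected sum of $|g|$ over them is therefore at most $B+1+2\phi nr$. The values $\phi$ add up to at most $2$ over all candidates. Thus the queries in these two phases cost at most $2H_n(\ell+1)(B+1)+8nr$.

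Deployment uses fresh data. By (A.3) and (A.4), its queries cost at most $\mathbb Ec_{\hat\theta}\le4R^*+4nr+1$. The regret of the epoch is therefore at most $C(nr+R^*+H_n\ell B)$.

**Step 5 (Summing over epochs).** Let $x_n$ be the unconditional expectation of $nr$ in epoch $n$, and write $R_n^*$ for $R^*$. By (A.4),
$$x_{2n}\le x_n/20+4R_n^*+2,\qquad x_{n_0}\le n_0.$$
Hence $\sum_nx_n\le C(n_0+\sum_nR_n^*)$, with sums over the epochs $n_0\le n\le2T$. Epoch $n$ has at least $n$ rounds, so no epoch with $n>2T$ starts by time $T$. The epochs before $n_0$ have total expected length at most $3n_0$. Summing the bound of Step 4 proves the theorem. ∎

### A.3 Proof of Proposition 4.4

Throughout, $n$ is large in terms of $\mathcal P$.

**Step 1 (The family is admissible).** By (4.1), refinement takes time at most $3K2^m4^J\le3n/4$. If $J'\ge0$, then $4^{J-J'}\ge\ell^{10}$. The first two passes then take time at most $n\ell^{-8}$ in total, and so does the first refinement step. Each learner thus finishes by time $n$.

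At every step, the active set is a union of cells of the grid in use, because the depths do not decrease. The learner is local with root partition $\mathcal G_{m_0-I}$. Its root cells have measure at most $\bar\rho\,4^{d+1}\ell^3/\sqrt n\le\ell^4/\sqrt n$. Finally, $H_n\le3(\ell+1)^{d+5}\le n$.

**Step 2 (Approximation).** Choose $K=\lceil256/\underline\rho\rceil$. Choose $a_i=\lfloor\ell\nu/s_i\rfloor/\ell$ for $i\in S$, and $a_i=0$ otherwise. Write $g_Q$ for the $P$-average of $g$ on a cell $Q$, and $g_k$ for the function equal to $g_Q$ on each $Q\in\mathcal G_k$.

For $k\le\ell$ and $i\in S$, the cells of $\mathcal G_k$ have side $h_i\le4\cdot2^{-k\nu/s_i}$. Let $E_i$ be Lebesgue averaging over the grid intervals in coordinate $i$. Jensen's inequality and Assumption 1 give $\|g-E_ig\|_p\le2Lh_i^{s_i}$. The $E_i$ are contractions, so $\|g-\prod_{i\in S}E_ig\|_p\le8|S|L2^{-\nu k}$. Conditional expectation under $P$ is a contraction of $L_p(P)$ and fixes the functions that are constant on cells. Therefore
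$$\|g-g_k\|_{L_p(P)}\le C_12^{-\nu k},\qquad C_1=16\bar\rho\,|S|L.$$

Define the *rough set*
$$U(k,\delta)=\{x:|g(x)-g_k(x)|>(\delta+|g(x)|)/8\}.$$
On this set, $|g|\le8|g-g_k|$ and $|g-g_k|>\delta/8$. For $p<\infty$, this gives
$$\int_{U(k,\delta)}|g|\,dP\lesssim\delta^{1-p}2^{-\nu pk}.\tag{A.5}$$
For $p=\infty$, the set is null whenever $C_12^{-\nu k}\le\delta/8$.

For $0\le i\le I$, let $D_i$ be the $P$-integral of $|g|$ over $\bigcup_{j\le J}U(m_j-i,\delta_j)$. The set $U(k,\delta)$ grows as $\delta$ decreases. So among levels of equal depth, only the last one matters. For $p<\infty$, we obtain
$$D_i\lesssim2^{i\nu p}D,\qquad D:=\sum_{j:\ j=J\text{ or }m_j<m_{j+1}}\delta_j^{1-p}2^{-\nu pm_j}.$$
Note that $\delta_j^{1-p}2^{-\nu pm_j}\le D$ for every $j\le J$. For $p=\infty$, we will take $J'=-1$ and arrange that $C_12^{-\nu m_j}\le\delta_j/8$ for all $j$. Then $D_0=0$, and we put $D=0$.

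**Step 3 (One elimination step).** Consider a $(k,\delta,\lambda)$-step with $\delta\le1\le\lambda$, conditionally on its past. The number $N$ of observations in an active cell $Q$ is Poisson with mean at least $256\lambda/\delta^2$. For $u\le1$, Hoeffding's inequality gives
$$\mathbb P\{|\hat Z-g_Q|>u\}\le2\,\mathbb Ee^{-Nu^2/2}\le2e^{-64\lambda u^2/\delta^2}.\tag{A.6}$$
Fix $x\in Q\setminus U(k,\delta)$ and take $u=(\delta+|g(x)|)/8$. Except with probability $2e^{-\lambda}e^{-g(x)^2/\delta^2}$, we have
$$|\hat Z-g(x)|\le(\delta+|g(x)|)/4.$$
In that case $x$ gets no wrong label, and it stays active only if $|g(x)|\le2\delta$.

Assumption 3, applied on dyadic ranges of $|g|$, gives $\int|g|e^{-g^2/\delta^2}dP\lesssim\delta^{1+\alpha}$. Let $A'$ be the set that the step leaves active, and $A''$ the set that it labels wrongly. Then
$$\mathbb E\int_{A'\setminus U(k,\delta)}|g|\,dP\lesssim\delta^{1+\alpha},\qquad\mathbb E\int_{A''\setminus U(k,\delta)}|g|\,dP\lesssim e^{-\lambda}\delta^{1+\alpha}.\tag{A.7}$$

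**Step 4 (Cost of screening and rechecking).** In Steps 4 and 5, suppose $J'\ge0$ and $\nu p\le1$. Then $D_I\lesssim\ell^2D$. Negligible events, as defined in §A.2, add $O(1)$ to the loss.

Let $A_j$ be the active set at the start of screening step $j$. By (A.7), and trivially for $j=0$,
$$\mathbb E\int_{A_j}|g|\,dP\lesssim\delta_j^{1+\alpha}+\ell^2D.$$
Step $j$ lasts at most $K2^{m_j}4^j$. So the cost of screening is at most a constant times
$$\sum_{j\le J'}2^{m_j}4^j\,\mathbb E\int_{A_j}|g|\,dP\ \lesssim\ \sum_{j\le J'}2^{m_j}\delta_j^{\alpha-1}+nD.\tag{A.8}$$

By (A.6), outside a negligible event, every cell $Q^+$ labeled $\tau$ at screening level $j$ satisfies $\tau g_{Q^+}\ge7\delta_j/8$. Condition on a screening outcome with this property. Call a tested cell $Q\subseteq Q^+$ *ordinary* if $\tau g_Q\ge3\delta_j/4$, and *exceptional* otherwise.

*Ordinary cells.* The test sum has drift at least $\delta_j/4$ and increments at most $1$. By Wald's identity, the test makes $\lesssim(i+1)4^j$ requests in expectation. By the same identity, its expected cost is
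$$\lesssim\frac{(i+1)4^j}{P(Q)}\int_Q|g|\,dP\lesssim(i+1)2^{-i}\,2^{m_j}4^j\int_Q|g|\,dP.$$
Summing over $Q\subseteq A_j$, over $i$ and over $j$ gives (A.8) again.

Outside a negligible event, $Q$ has at least $\ell^24^j$ arrivals during the pass. After that many arrivals, the test sum has mean at least $\ell^22^j/4$. The barrier is at most $4I2^j\le\ell^22^j/8$. By Hoeffding's inequality, the sum is below the barrier with probability at most $e^{-\ell^2/128}$. Hence, outside a negligible event, no test of an ordinary cell fails.

*Exceptional cells.* Put $y=\tau g_{Q^+}$ and $e=g-g_{m_j-I}$. Let $\mathbb E_Q$ denote the $P$-average over $Q$. Then
$$\mathbb E_Q|e|\ge y-3\delta_j/4\ge y/7\ge\delta_j/8.$$
By Jensen's inequality,
$$\mathbb E_Q|g|\le y+\mathbb E_Q|e|\le8\,\mathbb E_Q|e|\lesssim\delta_j^{1-p}\,\mathbb E_Q|e|^p.$$
For fixed $(i,j)$, the integral of $|g|$ over the exceptional cells is thus $\lesssim\delta_j^{1-p}2^{-\nu p(m_j-I)}\lesssim\ell^2D$. The union $\mathcal X$ of all exceptional cells therefore satisfies
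$$\int_{\mathcal X}|g|\,dP\lesssim\ell^4D.\tag{A.9}$$
The pass lasts at most $n\ell^{-8}$, so all requests in $\mathcal X$ cost $\lesssim nD$.

**Step 5 (Errors that survive rechecking).** Keep the conditioning of Step 4. Suppose $x$ got label $\tau$ at screening level $j$, and $\tau g(x)<0$. For $0\le i\le I$, let $Q_i$ be the cell of $\mathcal G_{m_j-i}$ that contains $x$. Let $i$ be the least index with $\tau g_{Q_i}>\delta_j/4$. It exists because $Q_I=Q^+$. Then $x\in U(m_j-i,\delta_j)$.

If $i\ge1$, the test sum $\Sigma$ of $Q_{i-1}$ has drift at most $-\delta_j/4$. By Hoeffding's lemma, $\exp(\delta_j\Sigma/2)$ is a supermartingale. So $\Sigma$ reaches its barrier $4i/\delta_j$ with probability at most $e^{-2i}$.

In all cases, $x$ keeps its wrong label with probability at most $e^{-2i}$. The screening labels therefore contribute to the risk at most
$$\sum_{i=0}^Ie^{-2i}D_i\lesssim\sum_{i\ge0}e^{-2i}2^iD\lesssim D.$$

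**Step 6 (Refinement and total loss).** If $J'=-1$, the first refinement step costs at most its length $K\lambda_02^{m_0}$. If $J'\ge0$, then outside a negligible event its active set lies in the union of $\mathcal X$ and the set left active by screening. By (A.7) and (A.9), the expected integral of $|g|$ over that union is $\lesssim\delta_{J'}^{1+\alpha}+\ell^4D$. The term $\ell^4D$ contributes $\lesssim nD$, because the step lasts at most $n\ell^{-8}$.

By (A.7), each later step $j$ costs $\lesssim\delta_j^{1+\alpha}+D_0$ per unit of time. The refinement labels and the final active set contribute to the risk
$$\lesssim D_0+\delta_J^{1+\alpha}+\sum_{j>J'}e^{-\lambda_j}\delta_j^{1+\alpha}\lesssim D+\delta_J^{1+\alpha}.$$
Put $\varepsilon=\delta_J$. If $J'=-1$ or $\nu p\le1$, we have shown that
$$\Lambda_\theta\lesssim\sum_{j\le J'}2^{m_j}\delta_j^{\alpha-1}+\sum_{j>J'}\lambda_j2^{m_j}\delta_j^{\alpha-1}+n\varepsilon^{1+\alpha}+nD+1.\tag{A.10}$$

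**Step 7 (Choosing the parameters).** Below, $\kappa\ge0$ is a constant, and the learner uses its value rounded down to a multiple of $1/\ell$. Since $J\le\ell$, we have
$$m-\kappa(J-j)\le m_j\le\max\{m_*,\ m-\kappa(J-j)+2\}.$$
We take $\kappa>0$ only when $\alpha\ge1$. In that case the levels with $m_j=m_*$ add $\lesssim\ell^2\sqrt n$ to the two sums in (A.10). For the other levels, and for all levels when $\kappa=0$,
$$2^{m_j}\delta_j^{\alpha-1}\lesssim2^m\varepsilon^{\alpha-1}\,2^{-(\kappa-\kappa_-)(J-j)}.\tag{A.11}$$
For $p<\infty$ and all $j$,
$$\delta_j^{1-p}2^{-\nu pm_j}\le\varepsilon^{1-p}2^{-\nu pm}\,2^{-\nu p(\kappa_+-\kappa)(J-j)}.\tag{A.12}$$

*(a) Dense regime.* Take $J'=-1$. Take $\kappa=0$ if $\alpha<1$, and $\kappa\in(\kappa_-,\kappa_+)$ otherwise. Put $m=\lceil J(1+\alpha/p)/\nu\rceil+c_1$, where the integer $c_1\ge0$ satisfies $C_12^{-\nu c_1}\le1/8$. Let $J$ be the largest integer for which (4.1) holds. Then
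$$2^m\asymp n\varepsilon^2,\qquad n\varepsilon^{1+\alpha}\asymp n^\zeta.$$
Since $\nu\le1/2$, we have $2^m\gtrsim\sqrt n$, so $m\ge m_*$. As $\kappa>\kappa_-$, the bounds (A.11), weighted by $\lambda_j$, sum to $\lesssim2^m\varepsilon^{\alpha-1}\asymp n^\zeta$.

For $p<\infty$, we have $D\lesssim\varepsilon^{1-p}2^{-\nu pm}\lesssim\varepsilon^{1+\alpha}$. Indeed, $D$ has a single term if $\kappa=0$, and (A.12) is geometric otherwise. For $p=\infty$, the inequality $\nu\kappa\le1$ gives $C_12^{-\nu m_j}\le\delta_j/8$, as Step 2 requires. Hence $\Lambda_\theta\lesssim n^\zeta+\ell^2\sqrt n$.

*(b) Sparse or critical regime with $\nu p>1$.* Here $\zeta\le\chi<1/2$. Assumption 3 remains true when $\alpha$ is lowered, and $\zeta>1/2$ at $\alpha=0$. Lower $\alpha$ until $\zeta=1/2$ and apply (a). This gives $\Lambda_\theta\lesssim\ell^2\sqrt n$.

In the remaining cases $\nu p\le1$, so $\chi\ge1/2$. We take $J'=J-\lceil5\log_2\ell\rceil$, which is nonnegative because $J\asymp\ell$ in each case. Note that $\sum_{j>J'}\lambda_j\lesssim(\log\ell)^3\lesssim\ell$.

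*(c) Sparse regime.* Take $\kappa\in(\kappa_+,\kappa_-)$, $\varepsilon^{1+\alpha}\asymp n^{\chi-1}$ and $2^m\asymp n^\chi2^{\kappa J}$. Then $m\ge m_*$. Also $2^m4^J\asymp n2^{-(\kappa_--\kappa)J}=o(n)$, so (4.1) holds. Since $\nu p\chi=1-\chi$, the right sides of (A.11) and (A.12) are of order
$$n^\chi2^{-(\kappa_--\kappa)j}\qquad\text{and}\qquad n^{\chi-1}2^{-\nu p(\kappa-\kappa_+)j}.$$
Both are summable in $j$. The weights $\lambda_j$ occur only for $j>J'$, where the geometric factor is a negative power of $n$. Hence $\Lambda_\theta\lesssim n^\chi+\ell^2\sqrt n$.

*(d) Critical regime with $p>1$.* Take $m$ and $J$ as in (a), and $\kappa=\kappa_-=\kappa_+$. For every $j$, the bound (A.11) is $\lesssim n^\chi$ and the bound (A.12) is $\lesssim n^{\chi-1}$. Hence $\Lambda_\theta\lesssim\ell n^\chi+\ell^2\sqrt n$.

*(e) Critical regime with $p=1$.* Here $\alpha=1$ and $\chi=1/(1+\nu)\ge2/3$. Take $\kappa=0$, $2^m\asymp(n/\ell)^\chi$ and $\varepsilon^2\asymp2^{-\nu m}$. Then $m\ge m_*$. Also $2^m4^J\asymp n/\ell$, so (4.1) holds. All depths are equal, so $D=2^{-\nu m}$. By (A.10),
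$$\Lambda_\theta\lesssim\ell2^m+n2^{-\nu m}\asymp n^\chi\ell^{1-\chi}.$$

These cases cover all parameter values. ∎

### A.4 Proof of Theorem 4.1

Insert Proposition 4.4 and the bound $H_n\le3(\ell+1)^{d+5}$ into Theorem 4.3. The terms that contain $\sqrt n$, together with $Cn_0$, sum to at most $C'\sqrt T(\log T)^{d+12}$. If $\max\{\zeta,\chi\}>1/2$, the sum of $\Phi_n$ over the epochs $n\le2T$ is $\lesssim\Phi_T$. Otherwise $\Phi_n\le\ell\sqrt n$, and this sum is absorbed in the term with $C'$. ∎
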